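\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{H\arabic{assumption}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\supp}{\operatorname{supp}}

\title{Stably Identifiable\\ Recurrent Switching Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
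Identifiability theorems for switching dynamical systems compare models with exactly the same observed law, whereas a fitted model only approximates the data. We prove a quantitative form of the affine identifiability theorem of Balsells-Rodas, Xiang, Sumba and Li. If the data have $K$ regimes, every model with at most $2K-1$ regimes that is close in total variation recovers the latent variables up to an affine map and a small error. The error is linear in the distance when $K$ is known, and throughout this range for generic dynamics. The bound is uniform over all emissions and all parameters of the fitted model. Both the rate and the threshold are optimal: with $2K$ regimes, arbitrarily accurate models can have the wrong representation. Exact identifiability holds under weaker assumptions than before, even with infinitely many regimes. As a consequence, we obtain consistency and a convergence rate for the representation learned by maximum likelihood.
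\end{abstract}

\section{Introduction}

Neural activity, body motion and many other time series alternate between a few dynamical modes. Switching dynamical systems describe them through a discrete regime and a continuous latent state \citep{gh2000}. In the recurrent version (rSDS), the state also influences the next regime \citep{linderman2017}.

A learned state can be interpreted only if the data determine it. \citet[Theorem~3.1]{source} proved that, under separation conditions on the regimes, two rSDSs with invertible emissions and equal observed laws have affinely related states. Training never produces equal laws, however, and invertible emissions form a non-compact class. Their theorem therefore leaves open whether an accurate model has an accurate representation. They also leave open the consistency of their likelihood-based estimator, $\Omega$SDS.

In this work, we show that the answer depends on the number $K'$ of fitted regimes.
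\begin{itemize}[leftmargin=1.5em,itemsep=1pt]
\item We prove that identifiability is stable for $K'<2K$, with no restriction on the fitted flow, means, covariances or switching. The error is $O(\delta)$ at total variation distance $\delta$ when $K'=K$, and for all $K'<2K$ when the dynamics are generic.
\item We show that the linear rate is optimal and that stability fails at $K'=2K$.
\item We prove exact identifiability for finitely or countably many regimes. It needs no covariance separation, no smoothness of the emission or switching, and no knowledge of $K$.
\item We deduce that maximum likelihood over a regular parametric class recovers the representation from $N$ sequences at rate $\sqrt{\log N/N}$.
\end{itemize}

\paragraph{Related work}
Affine identifiability under piecewise linear emissions is known for mixture priors \citep{kivva2022}, for switching priors \citep{isds} and for multiple lags \citep{multilag}. \citet{hulsman2026} treat Markov switching models with exponential families, and \citet{tolle2026} treat smooth injective emissions with a single regime. The closest result is that of \citet{source}. From it we take the idea of combining histories with a common endpoint to isolate a regime. Cancelling the emission through likelihood ratios follows \citet{khemakhem2020}. These identifiability theorems all assume equal laws (Table~\ref{tab:comparison}).

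For unequal laws, \citet{nielsen2025} show that identifiable softmax models can be close in Kullback--Leibler divergence and still have dissimilar representations. They restore a bound by changing the distance. \citet{buchholz2025} and \citet{nelson2026} obtain approximate identifiability from metric control of the decoder, which we do not assume. Our argument by contradiction and rescaling follows the method of inverse bounds for mixtures \citep{chen1995,ho2016}; see \citet{pham2026} for rates in hidden Markov models. That literature estimates parameters in known coordinates, whereas here the coordinates are the unknown. We handle escaping components in the spirit of concentration-compactness \citep{lions1984}.

\begin{table}[t]
\centering
\caption{Affine identifiability results for Gaussian latent transitions.}
\label{tab:comparison}
\small
\begin{tabular}{llll}
\toprule
Result & Emission & Regimes & Unequal laws\\
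\midrule
\citet{isds} & piecewise linear & finite & not covered\\
\citet{tolle2026} & $C^1$ injective & one & not covered\\
\citet{source} & $C^1$ invertible & finite & not covered\\
\midrule
Theorem~\ref{thm:main} & Borel, with an encoder & countable & stable iff $K'<2K$ ($K$ finite)\\
\bottomrule
\end{tabular}
\end{table}

\section{Recurrent Switching Dynamical Systems}

An rSDS $M$ consists of a Markov process $(s_t,z_t)_{t\le T}$ and observations $x_t$ in a Euclidean space. There are $K\le\infty$ regimes $s_t$, the state $z_t$ lies in $\R^m$, and
\begin{equation}\label{eq:model}
\begin{gathered}
\Pr(s_t=k\mid s_{t-1}=j,z_{t-1})=Q_{jk}(z_{t-1}),\\
z_t\mid s_t,s_{t-1},z_{t-1}\sim\N\big(\mu_{s_t}(z_{t-1}),\Sigma_{s_t}\big),\qquad x_t=f(z_t,\varepsilon_t).
\end{gathered}
\end{equation}
The noises $\varepsilon_t$ are i.i.d.\ with any law $\nu$ and are independent of the latent process. All maps are Borel. The emission has a Borel \emph{encoder} $\chi$, meaning that $\chi(f(z,\varepsilon))=z$. We require $\inf_k\lambda_{\min}(\Sigma_k)>0$, which for finite $K$ is just positive definiteness. We write $\PP$ for the law of $x_{1:T}$, and use primes for a second model.

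Our stability results ask nothing more of the fitted model. The numbered assumptions concern the model that generates the data. Labels (A1)--(A7) refer to the assumptions of \citet{source}.

\begin{assumption}[Analytic dynamics]\label{h:analytic}
The means $\mu_k$ are analytic, the pairs $(\mu_k,\Sigma_k)$ are distinct, and $z_1$ has a density.
\end{assumption}

Put $\eta_k=\Sigma_k^{-1}\mu_k$. Regime $k$ is \emph{nondegenerate} if the Jacobian of $\mu_k$ is invertible at some point. Regimes $k$ and $l$ are \emph{parallel} if $\eta_k-\eta_l$ is constant. This is an equivalence relation that preserves nondegeneracy. Let
\[
K_0=\text{the number of parallel classes of nondegenerate regimes}.
\]
We call the dynamics \emph{generic} if $K_0=K$. For example, almost every choice of affine means is generic.

\paragraph{Stability desiderata.}
We apply both encoders to the same data and measure the discrepancy that remains after the best affine alignment.

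\begin{definition}[Latent error]
For $\gamma\in(0,1)$, let $\err_\gamma(M,M')$ be the infimum of all $r\ge0$ for which some affine $\psi:\R^{m'}\to\R^m$ satisfies
\[
\PP\Big(\max_{t\le T}\big|\chi(x_t)-\psi(\chi'(x_t))\big|>r\Big)\le\gamma .
\]
\end{definition}

\begin{definition}[Modulus of identifiability]
Fix the latent process of $M$ and the numbers $m'$, $K'$ and $\gamma$. Let $\omega(\delta)$ be the supremum of $\err_\gamma(M,M')$ over all emissions for $M$ and all rSDSs $M'$ with latent dimension $m'$, with $K'$ regimes, and with $\TV(\PP,\PP')\le\delta$. An empty supremum is $0$.
\end{definition}

Since $z_t$ has a density, a sufficiently small error forces $\psi$ to be onto. In particular $\psi$ is then invertible if $m'=m$.

\section{Stability Theory for Recurrent Switching Dynamical Systems}

We present the results in two stages.
\begin{enumerate}[leftmargin=2em,itemsep=1pt,label=\roman*)]
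\item \textbf{Identifiability and stability.} Section~\ref{sec:main} gives the main theorem and relates its assumptions to earlier ones.
\item \textbf{Optimality.} Section~\ref{sec:sharp} shows that the threshold $2K$ and the linear rate cannot be improved.
\end{enumerate}

\subsection{Stable Latent Identifiability up to Affine Transformations}\label{sec:main}

For a time $t\ge2$ and a history $h=z_{1:t-1}$, define the predictive weights
\[
w_k(h,z)=\Pr(s_{t+1}=k\mid z_{1:t-1}=h,\ z_t=z).
\]

\begin{assumption}[One exposed regime]\label{h:exposed}
There are a time $2\le t<T$, a nondegenerate regime $k_0$ and a set $\mathcal Z\subseteq\R^m$ of positive measure with the following property. For each $z\in\mathcal Z$, some integrable function $\lambda_z$ of the history satisfies
\[
\EE_h\big[\lambda_z(h)\,w_k(h,z)\big]=\mathbf 1\{k=k_0\}\qquad\text{for all }k .
\]
\end{assumption}

\begin{assumption}[Active regimes]\label{h:positive}
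Almost surely, $\Pr(s_{\tau+1}=k\mid z_{1:\tau})>0$ for all $k$ and all $1\le\tau<T$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let $M$ satisfy \eqref{h:analytic} and \eqref{h:exposed}.
\begin{enumerate}[leftmargin=2.25em,itemsep=1pt,label=(\roman*)]
\item Let $K,K'\le\infty$. If $M'$ also satisfies \eqref{h:analytic} and \eqref{h:exposed} and $\PP=\PP'$, then $m=m'$. Moreover, one invertible affine $\psi$ satisfies $\chi(x_t)=\psi(\chi'(x_t))$ almost surely for all $t$.
\end{enumerate}
Suppose further that $K<\infty$ and that $M$ satisfies \eqref{h:positive}. Fix any $m'$ and $\gamma$.
\begin{enumerate}[leftmargin=2.25em,itemsep=1pt,label=(\roman*),start=2]
\item If $K'<2K$, then $\omega(\delta)\to0$ as $\delta\to0$.
\item If $K'<K+K_0$, there is $C<\infty$ such that $\omega(\delta)\le C\delta$ for all $\delta\ge0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Since $K_0\ge1$, part (iii) always covers $K'=K$. For generic dynamics it covers every $K'<2K$. The constant depends only on the true latent process and on $m',K',\gamma$. It does not depend on either emission or on the observed dimension.

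\medskip
\noindent\emph{Proof sketch.} Let $y$ and $y'$ be the two encodings of the next observation.
\begin{enumerate}[leftmargin=2.5em,itemsep=1pt,label=\textbf{\Roman*.}]
\item Ratios of predictive densities do not involve the emission. By \eqref{h:exposed}, each $e^{\xi\cdot y}$ is therefore a meromorphic function of $y'$. It has roots of every order, so it has no zeros or poles. A growth bound then makes $y$ affine in $y'$.
\item Along a sequence of increasingly accurate models, the fitted Gaussians split into clusters that become mutually singular. Every cluster of positive mass must contain a copy of all $K$ regimes. If $K'<2K$, there is room for only one.
\item If the latent error is much larger than the distance between the laws, rescaling produces a nontrivial first-order deformation of the true densities.
\item Such a deformation needs a spare Gaussian for each of the $K_0$ classes. Only $K'-K$ are available.
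\end{enumerate}

\paragraph{Understanding \eqref{h:exposed}--\eqref{h:positive}:}
Assumption \eqref{h:positive} follows from (A3) when the initial densities $p(z_1\mid s_1)$ are positive. Assumption \eqref{h:exposed} says that a signed average of predictive laws isolates one regime. It holds in each of the following situations.

\begin{proposition}\label{prop:sufficient}
Assume \eqref{h:analytic} and that some regime is nondegenerate. Each condition below implies \eqref{h:exposed}.
\begin{enumerate}[leftmargin=2.25em,itemsep=1pt,label=(\alph*)]
\item $K<\infty$, and sticky switching (A4) and transition separation (A5) hold with histories of length $T^*<T$.
\item $K<\infty$, $T\ge3$, \eqref{h:positive} holds, no two regimes are parallel, and $\det Q\ne0$ on a set of positive measure.
\item $K\le\infty$, and there are $2\le t<T$, $c>0$ and a set $\mathcal Z$ of positive measure such that $\Pr_h(w_k(h,z)\ge\frac12+c)>0$ for all $k$ and all $z\in\mathcal Z$.
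\end{enumerate}
\end{proposition}

See Appendix~\ref{app:sufficient} for the proof. Assumption (A5) evaluates the filter at individual histories. For this to be meaningful, we understand that these histories lie in the support and that the filter is continuous there. With this reading, part (i) contains both cases of \citet[Theorem~3.1]{source}, and it does not use covariance separation (A6).

Condition (c) admits infinite switching processes, which are used for example by \citet{geadah2024}. For an instance, take $\mu_k(z)=z+k$ for $k\in\mathbb Z$, with a small common variance. Draw $s_1$ with probabilities proportional to $2^{-|k|}$, independently of a Gaussian $z_1$, and redraw the regime from this law with probability $0.1$ at each step. An increment $z_2-z_1$ close to $k$ then gives $w_k\ge0.8$, uniformly in $k$.

Assumption \eqref{h:exposed} cannot be reduced to nondegeneracy alone. Take $m=1$, means $\pm z$, unit variances, $Q_{jk}=\frac12$ and $z_1\sim\N(0,1)$. The latent density depends only on the $|z_t|$. Reversing the sign on $[-1,1]$ is then a non-affine change of emission that preserves the observed law.

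\subsection{Optimality of the Threshold and the Rate}\label{sec:sharp}

The lower bounds hold already for smooth flows.

\begin{theorem}\label{thm:sharp}
Let $M$ satisfy \eqref{h:analytic}, with $K<\infty$ and $Q$ continuous almost everywhere. Let $f$ be a $C^1$ diffeomorphism, with isotropic Gaussian noise of dimension at least one. Put $\sigma^2=\min_k\lambda_{\min}(\Sigma_k)$.
\begin{enumerate}[leftmargin=2.25em,itemsep=1pt,label=(\roman*)]
\item For every $\delta>0$ there is a model $M'$ with $2K$ regimes such that $\TV(\PP,\PP')\le\delta$ and $\err_{1/8}(M,M')\ge\sigma/4$.
\item Suppose the density of $z_{1:T}$ has an integrable weak gradient. There is $c>0$ such that, for all small $\delta$, some $M'$ with $K$ regimes has $\TV(\PP,\PP')\le\delta$ and $\err_{1/8}(M,M')\ge c\delta$.
\end{enumerate}
In both cases $M'$ has latent dimension $m$, analytic means, the covariances and noise law of $M$, and a $C^1$ diffeomorphism as its emission.
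\end{theorem}

\noindent\emph{Proof sketch.} For (i), the fitted flow reads one bit of the observation noise and uses it to place the state in one of two distant copies of the latent space. Each copy uses $K$ regimes. For (ii), the flow adds a small multiple of the noise to the state. Appendix~\ref{app:sharp} gives the details.

\medskip
Unused regimes can always be added. Under the assumptions of both theorems, identifiability is therefore stable exactly when $K'<2K$.

\section{Consistency of Exact Likelihood Learning}

Theorem~\ref{thm:main} turns any guarantee for density estimation into one for the representation. We illustrate this for maximum likelihood, the objective of $\Omega$SDS. Let $\mathcal M$ be a class of rSDSs with latent dimension $m'$ and $K'$ regimes, and suppose that they and $M$ have densities with respect to a common measure. Suppose also that each density in $\mathcal M$ lies below one of $B$ fixed functions, each of integral at most $1+\tau$, where $0\le\tau\le1$.

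\begin{corollary}\label{cor:mle}
Let $M$ satisfy \eqref{h:analytic}--\eqref{h:positive} with $K<\infty$. Let $\hat M\in\mathcal M$ have likelihood at least that of $M$ on $N$ independent sequences. With probability at least $1-\alpha$,
\[
\err_\gamma(M,\hat M)\le\omega(2r_N),\qquad r_N=\sqrt{\tau+2\log(B/\alpha)/N}.
\]
This bound tends to zero with $r_N$ if $K'<2K$, and is at most $2Cr_N$ if $K'<K+K_0$.
\end{corollary}

See Appendix~\ref{app:mle} for the proof. As an example, let $\mathcal M$ contain the true law and have a compact finite-dimensional parameter set, with $|p_\vartheta-p_{\vartheta'}|\le|\vartheta-\vartheta'|\,U$ for an integrable $U$. A net in parameter space gives $\tau=1/N$ and $\log B=O(\log N)$. For $K'<K+K_0$, the latent error of the maximum likelihood estimator is then $O_P(\sqrt{\log N/N})$. The network weights need not be identifiable, and the Fisher information may be singular.

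\section{Conclusions}

Affine identifiability of recurrent switching systems survives approximation error as long as the fitted model has fewer than twice the true number of regimes. For generic dynamics, the representation is then recovered at the same rate as the observed law. A moderate excess of regimes is harmless, while doubling their number can let the flow hide noise in the state.

\paragraph{Limitations.}
The constant $C$ comes from a compactness argument and is not explicit. For non-generic dynamics we prove no rate in the range $K+K_0\le K'<2K$. Our bounds concern the representation, and we give no rates for the means or the switching matrix. Corollary~\ref{cor:mle} assumes independent sequences and does not address optimisation.

\appendix

\section{Unstable Models: Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Let $e_1$ be the first basis vector of $\R^m$.

\paragraph{Part (i): the model.}
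Replace the first noise coordinate by the value $r\in(0,1)$ of its distribution function. Put $b=\operatorname{sign}(r-\frac12)$ and $r'=2r\bmod1$. These two variables are independent and uniform. For large $R$ we approximate the map
\begin{equation}\label{eq:split}
(z,r)\mapsto(z+bRe_1,\ r')
\end{equation}
by a diffeomorphism. Let $I_-=[\frac1R,\frac12-\frac1R]$ and $I_+=[\frac12+\frac1R,1-\frac1R]$. Choose a smooth function $\beta$ equal to $\pm1$ on $I_\pm$. Choose increasing diffeomorphisms $J_\pm$ of $(0,1)$ equal to $2r\bmod1$ on $I_\pm$. Choose a smooth $\varphi:\R\to[0,1]$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Define
\[
\Xi_R(z,r)=\Big(z',\ \varphi(e_1\cdot z')J_+(r)+\big(1-\varphi(e_1\cdot z')\big)J_-(r)\Big),\qquad z'=z+R\beta(r)e_1 .
\]
This is a composition of two diffeomorphisms. It equals \eqref{eq:split} when $r\in I_-\cup I_+$ and $|e_1\cdot z|\le R-1$, which holds at all times with probability tending to one. Set $f'=f\circ\Xi_R^{-1}$, leaving the other noise coordinates unchanged.

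The regimes of $M'$ are the pairs $(k,b)$. With $F_R(z')=z'-R\tanh(e_1\cdot z')e_1$, define
\[
\mu'_{(k,b)}=\mu_k\circ F_R+bRe_1,\qquad\Sigma'_{(k,b)}=\Sigma_k,\qquad Q'_{(j,a),(k,b)}=\tfrac12\,Q_{jk}\circ F_R .
\]
The initial law is that of $((s_1,b_1),z_1+b_1Re_1)$. For fixed $z$ and $b$ we have $F_R(z+bRe_1)\to z$ as $R\to\infty$. Hence, under $M'$, the joint density of $(s_t,b_t,z'_t-b_tRe_1)_{t\le T}$ converges almost everywhere to that of the true latent process with independent uniform signs. Scheff\'e's lemma and the preceding paragraph give $\TV(\PP,\PP')\to0$.

\paragraph{Part (i): the error.}
Suppose $\psi(y)=Ay+c$ has error at most $\rho=\sigma/4$ with probability at least $7/8$. Write $z=z_2$. For large $R$, the event $|z-\psi(z+bRe_1)|>\rho$ has probability at most $1/4$. So, with probability at least $1/2$ over $z$, the error is at most $\rho$ for both signs $b$. Subtracting and averaging the two error vectors gives
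\[
R|Ae_1|\le\rho,\qquad|z-Az-c|\le\rho .
\]
For large $R$ we thus have $|A_{11}|\le\frac12$. Given $z_1$ and $s_2$, the first coordinate of $z-Az-c$ is then Gaussian with variance at least $\sigma^2/4$. It lies in $[-\rho,\rho]$ with probability at most $4\rho/(\sqrt{2\pi}\sigma)<\frac12$, a contradiction.

\paragraph{Part (ii).}
Let $b$ now be the standardised first noise coordinate. Keep the latent process and set $f'(z,\varepsilon)=f(z-\epsilon be_1,\varepsilon)$, where $0<\epsilon\le\sigma$. Given the noise, this translates the latent density $p$. Hence $\TV(\PP,\PP')\le\epsilon\sqrt T\,\|\nabla p\|_{L^1}$.

Under $\PP$ we have $\chi'(x_2)=z_2+\epsilon b_2e_1$. Let $\psi(y)=Ay+c$. Given $z_1$ and $s_2$, the first coordinate of $z_2-\psi(\chi'(x_2))$ is Gaussian with variance at least $\sigma^2(1-A_{11})^2+\epsilon^2A_{11}^2\ge\epsilon^2/2$. It lies in $[-\epsilon/2,\epsilon/2]$ with probability at most $\pi^{-1/2}<7/8$. So $\err_{1/8}\ge\epsilon/2$. \qed

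\section{Proofs of Identifiability and Stability}

\subsection{Auxiliary lemmas}

\textbf{Notation.} We write $\|\cdot\|$ for the total mass norm of a signed measure, so $\|\PP-\PP'\|=2\,\TV(\PP,\PP')$. For $q\in L^1(\R^m)$, put $Lq=f_\#(q\otimes\nu)$. The encoder property gives
\[
\chi_\#Lq=q,\qquad L(rq)=(r\circ\chi)\,Lq .
\]
We use throughout that a nonzero analytic function vanishes only on a null set \citep{mityagin2015}. In particular, for nondegenerate $k$ the map $\eta_k$ is a local diffeomorphism off a closed null set. Preimages of null sets under $\eta_k$ are therefore null, and the image of a set of positive measure contains a set of positive measure.

The first lemma removes the emissions from the problem.

\begin{lemma}\label{lem:transfer}
Let $p,p'$ be positive probability densities on $\R^m,\R^{m'}$, and let $\pi=(\chi,\chi')_\#L'p'$. The second marginal of $\pi$ is $p'$, and the first is within $\|Lp-L'p'\|$ of $p$. For integrable $q,q'$, the ratios $r=q/p$ and $r'=q'/p'$ satisfy
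\[
\int\frac{|r(y)-r'(y')|}{1+|r(y)|}\,d\pi(y,y')\le\|Lp-L'p'\|+\|Lq-L'q'\| .
\]
\end{lemma}
\begin{proof}
The claims about the marginals follow by pushing forward with $\chi'$ and $\chi$. In terms of densities with respect to $Lp+L'p'$, we have
\[
(r\circ\chi-r'\circ\chi')\,L'p'=(r\circ\chi)(L'p'-Lp)+(Lq-L'q').
\]
Divide by $1+|r\circ\chi|$ and take norms.
\end{proof}

Call an entire function $F$ on $\CC^{m'}$ \emph{admissible} if $|F(\zeta)|\le Ce^{C|\zeta|^2}$ for some $C$. Products of admissible functions are admissible. So is the convolution of a Gaussian density with a finite signed measure.

\begin{lemma}\label{lem:rigid}
Let $\Lambda\subseteq\R^m$ have positive measure, and let $\Gamma\subseteq\R^m\times\R^{m'}$ have a dense projection $\Gamma'$ on $\R^{m'}$. Suppose there are $H:\Gamma\to(0,\infty)$ and admissible functions $F_\eta$ such that
\[
F_\eta(y')=H(y,y')\,e^{\eta\cdot y}\qquad\text{for all }\eta\in\Lambda,\ (y,y')\in\Gamma .
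\]
Then $y=\phi(y')$ on $\Gamma$, for a polynomial map $\phi$ of degree at most two.
\end{lemma}
\begin{proof}
Consider the vectors $\xi$ for which $e^{\xi\cdot y}=A_\xi(y')/B_\xi(y')$ on $\Gamma$, with $A_\xi,B_\xi$ admissible and positive on $\Gamma'$. They form an additive group containing $\Lambda-\Lambda$. By Steinhaus' theorem $\Lambda-\Lambda$ contains a neighbourhood of zero, so the group is $\R^m$.

Fix $\xi$. For every integer $N\ge1$, the identity $A_\xi B_{\xi/N}^N=B_\xi A_{\xi/N}^N$ holds on $\Gamma'$, and hence on $\CC^{m'}$. Restrict it to a complex line through a fixed $y'_0\in\Gamma'$. None of the four functions vanishes at $y'_0$. The order of $A_\xi/B_\xi$ at any point of the line is divisible by every $N$, so it is zero. Thus $A_\xi$ and $B_\xi$ have the same zeros on the line, with multiplicity. By Hadamard's factorisation theorem, the quotient of two entire functions of order at most two with the same zeros is the exponential of a polynomial of degree at most two.

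This holds on every line through $y'_0$. So the Taylor series of $\log(A_\xi/B_\xi)$ at $y'_0$ is a polynomial $\phi_\xi$ of degree at most two, and $A_\xi=B_\xi e^{\phi_\xi}$ everywhere. Hence $\xi\cdot y=\operatorname{Re}\phi_\xi(y')$ on $\Gamma$. Let $\xi$ run through a basis.
\end{proof}

Let $\mathcal Q$ be the space of real polynomials of degree at most two with no constant term. Let $\mathcal E$ be the ring of finite sums $E=\sum_{\theta\in\mathcal Q}P_\theta e^\theta$ with real polynomial coefficients $P_\theta$. This representation is unique, as one sees by restricting to a generic line through zero and comparing growth. Write $\supp E=\{\theta:P_\theta\ne0\}$.

An \emph{order} on $\mathcal Q$ means the lexicographic order in some basis. It is total and translation invariant, and every nonzero $\theta$ is positive in some order.

The next two lemmas describe all limits of Gaussian sums of bounded length. In their statements, $o(1)$ is locally uniform on $\CC^{m'}$. The first uses the classical device of dividing by one exponential and differentiating.

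\begin{lemma}\label{lem:confluence}
Let $F_n=\sum_{j\le J}P_{j,n}e^{\theta_{j,n}}$, where $\deg P_{j,n}\le D$ and $\theta_{j,n}\to0$ in $\mathcal Q$. Along a subsequence, $F_n=\lambda_n(P+o(1))$ with $\lambda_n\ge0$ and a nonzero polynomial $P$.
\end{lemma}
\begin{proof}
We use induction on $J$, for all $D$ at once. For $J=0$ take $\lambda_n=0$. For $J\ge1$, multiplying by $e^{-\theta_{J,n}}=1+o(1)$ lets us assume $\theta_{J,n}=0$.

For a multi-index with $|\alpha|=D+1$, the derivative $\partial^\alpha F_n$ has $J-1$ terms, with coefficients of degree at most $2D+1$. By induction it equals $\lambda_{\alpha,n}(P_\alpha+o(1))$ along a subsequence. For $|\alpha|\le D$ put $\lambda_{\alpha,n}=|\partial^\alpha F_n(0)|$. Let $\lambda_n=\max_\alpha\lambda_{\alpha,n}$.

If $\lambda_n=0$ infinitely often, then $F_n=0$ for those $n$ and we are done. Otherwise, pass to a subsequence on which all $\lambda_{\alpha,n}/\lambda_n$ converge, as do $\partial^\alpha F_n(0)/\lambda_n$ for $|\alpha|\le D$. Taylor's formula with integral remainder shows that $F_n/\lambda_n$ converges locally uniformly to a polynomial $P$. Some ratio $\lambda_{\alpha,n}/\lambda_n$ tends to one, so $\partial^\alpha P\ne0$.
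\end{proof}

We also use the following \emph{dichotomy}. A sequence of real polynomials of bounded degree has a subsequence that either converges, or tends to $\pm\infty$ locally uniformly off a closed null set. To see this, divide an unbounded sequence by its norm and extract a nonzero limit.

Now let $F_n=\sum_{j\le J}c_{j,n}e^{\theta_{j,n}}$, with arbitrary $c_{j,n}\in\R$ and $\theta_{j,n}\in\mathcal Q$. Pass to a subsequence on which every $\theta_{j,n}$ and every difference $\theta_{j,n}-\theta_{l,n}$ either converges or tends to infinity in norm. Terms whose exponents have convergent differences form a \emph{block}. The terms with convergent exponents form the \emph{tame} block.

\begin{lemma}\label{lem:blocks}
The following hold along a further subsequence.
\begin{enumerate}[leftmargin=2.25em,itemsep=1pt,label=(\alph*)]
\item The sum of each block is either zero or $e^{S_n}(E+o(1))$, with $0\ne E\in\mathcal E$. For the tame block, $S_n$ is a constant depending on $n$. For any other block, it is one of the block's exponents plus such a constant.
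\item Suppose $F_n\to F$ in measure on a ball, where $F=\sum P_\theta e^\theta\in\mathcal E$. For every $\theta\in\mathcal Q$, the sum of the terms with $\theta_{j,n}\to\theta$ equals $P_\theta e^\theta+o(1)$. In particular, every element of $\supp F$ is the limit of some $\theta_{j,n}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Consider the tame block, and group its terms by the limit $\theta$ of their exponents. By Lemma~\ref{lem:confluence}, each group has sum $\lambda_{\theta,n}e^\theta(\tilde P_\theta+o(1))$. Unless the block vanishes, put $e^{S_n}=\max_\theta\lambda_{\theta,n}$ and let the ratios $\lambda_{\theta,n}e^{-S_n}$ converge. The limit $E$ is nonzero by uniqueness of the representation. For any other block, first factor out one of its exponentials.

(b) Discard the zero blocks. By the dichotomy, we may assume that the following hold at almost every point of the ball: $F_n$ converges, no $E$ vanishes, the $S_n$ of distinct blocks have differences tending to $\pm\infty$, and $S_n\to\pm\infty$ for each non-tame block. At such a point one block dominates all the others. Since $F_n$ is bounded there, every $e^{S_n}$ is bounded there.

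So the non-tame blocks tend to zero almost everywhere on the ball, and the numbers $\lambda_{\theta,n}$ of the tame block are bounded. Let these numbers converge. Each group then converges locally uniformly to a polynomial times $e^\theta$. The sum of these limits equals $F$ almost everywhere on the ball, hence everywhere. Uniqueness of the representation finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\textbf{Notation.} Fix $t$ and $k_0$ from \eqref{h:exposed}, and write $u=(h,z)$ for a value of $z_{1:t}$. Its law is equivalent to the product of the law of $h$ and Lebesgue measure. The true predictive density is
\begin{equation}\label{eq:predictive}
p_u=\sum_kw_k(u)\,\N(\,\cdot\,;\mu_k(z),\Sigma_k)=\sum_kc_k(u)\,e^{\theta_k^z},\qquad\theta_k^z(y)=\eta_k(z)\cdot y-\tfrac12y^\top\Sigma_k^{-1}y .
\end{equation}
Given $x_{1:t}$, the law of $x_{t+1}$ is $Lp_u$ under $M$ and $L'p'(\cdot\mid x_{1:t})$ under $M'$. Here $p'(\cdot\mid x_{1:t})$ is a mixture of $K'$ Gaussians with covariances $\Sigma'_j$. We choose a version that has this form for every $x_{1:t}$. Define
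\[
\Delta(u)=\EE\big[\,\|Lp_u-L'p'(\cdot\mid x_{1:t})\|\ \big|\ z_{1:t}=u\big],
\]
where the expectation is over the true noise $\varepsilon_{1:t}$. Consider the law that follows $M$ up to time $t$ and $M'$ for one more step. It is within $\|\PP-\PP'\|$ of the law of $x_{1:t+1}$ under $M'$, so the triangle inequality gives
\begin{equation}\label{eq:delta}
\EE\,\Delta(z_{1:t})\le2\|\PP-\PP'\|=4\,\TV(\PP,\PP').
\end{equation}
Finally, put $g_\eta(y)=\exp(\eta\cdot y-\frac12y^\top\Sigma_{k_0}^{-1}y)$. By \eqref{h:exposed} and Fubini's theorem,
\begin{equation}\label{eq:isolate}
\EE_h\big[\lambda_z(h)\,p_{(h,z)}\big]\ \text{ is a positive multiple of }\ g_{\eta_{k_0}(z)}\qquad(z\in\mathcal Z).
\end{equation}

\subsubsection*{Step I: equal laws}

Assume the hypotheses of (i). By \eqref{eq:delta}, $\Delta(u)=0$ for almost every $u$. Then $Lp_u=L'p'_u$, where $p'_u$ is the average of $p'(\cdot\mid x_{1:t})$ over the true noise. Choose $\sigma_0>0$ with $\sigma_0^2<\inf_j\lambda_{\min}(\Sigma'_j)$. Each $p'_u$ is the convolution of $\N(0,\sigma_0^2I)$ with a probability measure. For almost every $z\in\mathcal Z$ we may integrate against $\lambda_z$ and use \eqref{eq:isolate}. This gives admissible functions $F_\eta$ with
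\[
Lg_\eta=L'F_\eta\qquad\text{for all $\eta$ in a set $\Lambda$ of positive measure.}
\]

Fix $u_0$ with $\Delta(u_0)=0$, and apply Lemma~\ref{lem:transfer} with $p=p_{u_0}$ and $p'=p'_{u_0}$. It gives $F_\eta(y')=p'(y')g_\eta(y)/p(y)$ for $\pi$-almost every $(y,y')$. By continuity this holds on the support of $\pi$, whose projection is dense because $p'>0$. Lemma~\ref{lem:rigid} yields $\chi=\phi\circ\chi'$ almost everywhere for the measure $Lp=L'p'$, with $\deg\phi\le2$.

The null sets of this measure do not depend on which positive densities are lifted. Exchanging the models therefore gives $\chi'=\phi'\circ\chi$ almost everywhere for the same measure, with $\phi'$ polynomial. So $\phi$ and $\phi'$ are mutually inverse, and $m=m'$. Also $\det D\phi$ is constant, since its reciprocal is a polynomial.

Pushing $Lg_\eta=L'F_\eta$ forward by $\chi$ gives $g_\eta=\phi_\#F_\eta$. That is,
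\[
F_\eta=|\det D\phi|\,\exp\big(\eta\cdot\phi-\tfrac12\phi^\top\Sigma_{k_0}^{-1}\phi\big)
\]
on $\R^m$, and hence on $\CC^m$. Suppose the quadratic part of $\phi$ is nonzero at a real vector $y'$. Along the ray $se^{i\pi/4}y'$, the modulus of the right side then eventually exceeds $e^{cs^4}$ for some $c>0$. This contradicts admissibility, so $\phi$ is affine. Each $z_\tau$ has a density, so the law of $x_\tau$ is absolutely continuous with respect to $Lp$. This proves (i).

\subsubsection*{Step II: limits of accurate models}

Assume now that $K<\infty$, that \eqref{h:positive} holds, and that $K'<2K$. Suppose (ii) or (iii) fails. Then there are pairs $M_n,M'_n$, with the latent process of $M_n$ fixed, such that
\[
\epsilon_n:=\err_\gamma(M_n,M'_n)>0,\qquad\TV(\PP_n,\PP'_n)=o(\epsilon_n).
\]
If (ii) fails, we may also assume $\inf_n\epsilon_n>0$. Taking $\psi=0$ shows that $\epsilon_n$ is bounded. We pass to subsequences without relabelling.

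\paragraph{Matching the predictive laws.}
We may assume $\sum_n\TV(\PP_n,\PP'_n)/\epsilon_n<\infty$. By \eqref{eq:delta}, $\Delta_n(u)=o(\epsilon_n)$ for all $u$ in a set $\mathcal U$ of full measure. By \eqref{h:analytic} and \eqref{h:positive}, we may also require on $\mathcal U$ that the $\theta_k^z$ be distinct and the $c_k(u)$ positive.

For each $u\in\mathcal U$ and each $n$, choose a noise history at which the norm in $\Delta_n(u)$ is at most its mean. This gives a mixture $p'_{u,n}$ of $K'$ Gaussians with $\|L_np_u-L'_np'_{u,n}\|=o(\epsilon_n)$. Its covariances $\Sigma'_{j,n}$ do not depend on $u$.

Let $V$ be the linear span of $\{p_u:u\in\mathcal U\}$. For each $q\in V$ fix a representation as a finite combination, using a single term when $q=p_u$. Let $q'_n$ be the same combination of the $p'_{u,n}$. For almost every $z\in\mathcal Z$, the integrand in \eqref{eq:isolate} lies almost surely in a finite-dimensional subspace of $V$. Hence $g_\eta\in V$ for all $\eta$ in a set $\Lambda$ of positive measure.

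Fix $u_0\in\mathcal U$, put $p=p_{u_0}$ and $p'_n=p'_{u_0,n}$, and let $\pi_n$ be as in Lemma~\ref{lem:transfer}. Its first marginal converges to $p$ in total variation. The lemma therefore gives, for each $q\in V$,
\begin{equation}\label{eq:ratio}
\frac{q'_n(y')}{p'_n(y')}=\frac{q(y)}{p(y)}+o_P(\epsilon_n)\qquad\text{under }\pi_n .
\end{equation}

We record how to return from $\pi_n$ to $\PP_n$. If sets of observations have $L'_np'_n$-probability tending to zero, the same holds for $L_np$. Let $p_\tau$ be the density of $z_\tau$. The law of $x_\tau$ has density $(p_\tau/p)\circ\chi_n$ with respect to $L_np$, and the distribution of this density does not depend on $n$. By uniform integrability, for any affine maps $\psi_n$ and any $r_n>0$,
\begin{equation}\label{eq:return}
y-\psi_n(y')=o_P(r_n)\ \text{under }\pi_n\quad\Longrightarrow\quad\epsilon_n=o(r_n).
\end{equation}

\paragraph{Clusters.}
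Say that a sequence of Gaussians \emph{escapes} if its parameters leave every compact set of means and positive definite covariances. The Hellinger affinity $\int\sqrt{gg'}$ of $\N(0,I)$ and $\N(\mu,\Sigma)$ is
\[
\prod_i\Big(\frac{2\sqrt{\lambda_i}}{1+\lambda_i}\Big)^{1/2}\exp\big(-\tfrac14\mu^\top(I+\Sigma)^{-1}\mu\big),
\]
where the $\lambda_i$ are the eigenvalues of $\Sigma$. It tends to zero exactly along escaping sequences. In particular, escaping densities tend to zero locally in measure.

Let the weights and the pairwise affinities of the $K'$ components of $p'_n$ converge. Affinity is invariant under invertible affine maps. Having positive limiting affinity is therefore an equivalence relation, and we call its classes \emph{clusters}.

Fix a cluster of positive limiting weight. Make an $n$-dependent affine change of $y'$ that turns one of its members into $\N(0,I)$. Along a subsequence, its members converge and all other components escape. We also arrange that each $\Sigma'_{j,n}$ either has a positive definite limit or leaves every compact set of positive definite matrices.

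The part $\tilde p_n$ of $p'_n$ belonging to the cluster converges in $L^1$ to a positive combination $p^\infty$ of Gaussians. Also $p'_n\to p^\infty$ locally in measure. The measures $\tilde\pi_n=(\tilde p_n/p'_n)(y')\,\pi_n$ are tight. Let them converge weakly to $\pi$, whose second marginal is $p^\infty$. Doing this for every cluster of positive limiting weight, we find that
\begin{equation}\label{eq:marginals}
\text{the first marginals of the limits $\pi$ add up to $p$.}
\end{equation}

\paragraph{Each cluster is affine.}
Fix such a cluster and $q\in V$. The coefficients of the Gaussian densities in $q'_n$ are bounded. So every subsequence has a further one along which $q'_n$ converges locally in measure to a finite combination $q^\infty$ of Gaussians. Their covariances are among the finitely many limits of the $\Sigma'_{j,n}$.

By \eqref{eq:ratio} and the $L^1$ convergence of $\tilde p_n$, the integral of the bounded continuous function $\min\{1,|(q/p)(y)-(q^\infty/p^\infty)(y')|\}$ against $\tilde\pi_n$ tends to zero. Therefore
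\begin{equation}\label{eq:limitratio}
q^\infty(y')=\frac{p^\infty(y')}{p(y)}\,q(y)\qquad\text{on the support of }\pi .
\end{equation}
The support has dense projection, so \eqref{eq:limitratio} determines $q^\infty$. Thus $q'_n\to q^\infty$ locally in measure with no further extraction.

Lemma~\ref{lem:rigid}, applied to the $g_\eta^\infty$, gives $y=\phi(y')$ on the support, with $\deg\phi\le2$. Fix $\eta^0\in\Lambda$. Then $g_\eta^\infty=g_{\eta^0}^\infty\,e^{(\eta-\eta^0)\cdot\phi}$ for $\eta\in\Lambda$. Comparing exponents, the Hessian of $(\eta-\eta^0)\cdot\phi$ is a difference of two limiting precision matrices. A linear map that takes finitely many values on a set of positive measure is zero. Hence $\phi$ is affine.

By \eqref{eq:marginals} the first marginal of $\pi$ has a density, so $\phi$ is onto. After a fixed affine change we may write $y'=(y,\tilde y)$, with $\phi$ equal to the projection $\pr$ on the first $m$ coordinates.

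\paragraph{There is only one cluster.}
Equation~\eqref{eq:limitratio} now reads $q^\infty=Hq$, with $H=g^\infty_{\eta^0}/g_{\eta^0}$. Every Gaussian density in $(y,\tilde y)$ is a Gaussian density in $y$ times a conditional Gaussian density $\kappa(\tilde y\mid y)$. We take $\kappa=1$ if $m'=m$. The kernel $\kappa$ determines, and is determined by, the monomials of the exponent that involve $\tilde y$. Grouping terms by their kernel gives
\[
H=\sum_\kappa H_\kappa(y)\,\kappa(\tilde y\mid y),
\]
where each $H_\kappa$ is a nonzero linear combination of exponentials $e^{\theta(y)}$.

By uniqueness of representations, $H_\kappa p\,\kappa$ is the sum of the components of $p^\infty$ with kernel $\kappa$. So $H_\kappa p$ is a positive combination of Gaussians. By \eqref{eq:marginals}, these functions add up to $p$ when we sum over kernels and clusters. Positivity rules out cancellation, so $\supp(H_\kappa p)\subseteq\supp p$.

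Suppose $\supp H_\kappa$ has a nonzero element, and choose an order in which it is positive. Then
\[
\max\supp(H_\kappa p)=\max\supp H_\kappa+\max\supp p>\max\supp p,
\]
which is impossible. So $H_\kappa$ is a nonzero constant. Each pair of a cluster and a kernel therefore uses at least $K$ of the $K'$ components. Since $K'<2K$, there is exactly one such pair, and $H=\kappa$. We have shown that
\begin{equation}\label{eq:zeroth}
p'_n\to p\kappa\ \text{ in }L^1,\qquad q'_n\to q\kappa\ \text{ locally in measure for every }q\in V .
\end{equation}
Moreover $\pi_n\to\pi$ weakly, so $y-\pr(y')=o_P(1)$. By \eqref{eq:return}, $\epsilon_n\to0$. This proves (ii).

\subsubsection*{Step III: linearisation}

We continue with the same sequence and assume $K'<K+K_0$. We regard functions on $\R^m$ as functions on $\R^{m'}$ through $\pr$, and write $\nabla$ for the gradient in the first $m$ coordinates. Put $q_n=q'_n/\kappa$, so that $q_n\to q$ locally in measure. For $q=p_u$ this function has the form
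\begin{equation}\label{eq:structure}
p_{u,n}=\sum_{j\le K'}c_{j,n}(u)\,e^{\theta^u_{j,n}},\qquad\text{with the quadratic part of $\theta^u_{j,n}$ independent of $u$.}
\end{equation}

Choose affinely independent $\eta^0,\dots,\eta^m\in\Lambda$, and put $\xi_i=\eta^i-\eta^0$ and $G_i=g_{\eta^i}$. Write $G=(G_0,\dots,G_m)$, and write $\mathbf G_n=(G_{0,n},\dots,G_{m,n})$ for the corresponding functions $q_n$. On the positive orthant of $\R^{m+1}$, define smooth maps $\Phi$ and $\Psi_q$ by
\[
\xi_i\cdot\Phi(b)=\log(b_i/b_0)\quad(1\le i\le m),\qquad\Psi_q(b)=b_0\,(q/G_0)(\Phi(b)),
\]
and extend them by zero. They are positively homogeneous of degrees zero and one. They satisfy $\Phi(G)=\pr$ and $\Psi_q(G)=q$.

The vector $G(y)/p(y)$ is tight in the open orthant, where both maps are locally Lipschitz. Apply them to \eqref{eq:ratio} for $G_0,\dots,G_m$, and use \eqref{eq:ratio} once more for $q$. By homogeneity,
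\begin{align}
y&=\Phi(\mathbf G_n(y'))+o_P(\epsilon_n)&&\text{under }\pi_n,\label{eq:decode}\\
q_n&=\Psi_q(\mathbf G_n)+o(\epsilon_n)&&\text{locally in measure, for every }q\in V.\label{eq:constraint}
\end{align}
For \eqref{eq:constraint} we used that the law of $y'$ converges in total variation to a positive density, by \eqref{eq:zeroth}.

\paragraph{Normalisation.}
Let $\tilde G_{i,n}$ be the sum of the tame block of $G_{i,n}$. By Lemma~\ref{lem:blocks}(b), $\tilde G_{i,n}\to G_i$ locally uniformly on $\CC^{m'}$. The map $y'\mapsto(\Phi(\tilde{\mathbf G}_n(y')),\tilde y)$ thus tends to the identity in $C^1$ near zero. Let $A_n$ be the first-order Taylor polynomial at zero of its local inverse. Let $R_n$ be the second-order Taylor polynomial at zero of $\log(G_0/(\tilde G_{0,n}\circ A_n))$. Then $A_n\to\mathrm{id}$ and $R_n\to0$.

Replace $y'$ by $A_n^{-1}(y')$, and every $q_n$ by $e^{R_n}\,(q_n\circ A_n)$. This preserves \eqref{eq:structure}--\eqref{eq:constraint}, the tame blocks, the limits $q_n\to q$ and the limiting law of $y'$. The functions $\ell_{i,n}=\log(\tilde G_{i,n}/G_i)$ now satisfy
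\begin{equation}\label{eq:gauge}
\ell_{0,n}(y')=O(|y'|^3),\qquad\ell_{i,n}(y')-\ell_{0,n}(y')=O(|y'|^2)\qquad(y'\to0).
\end{equation}
We claim that, along a subsequence,
\begin{equation}\label{eq:claim}
\mathbf G_n-G=o(\epsilon_n)\quad\text{almost everywhere.}
\end{equation}
With \eqref{eq:decode}, this gives $y-\pr(y')=o_P(\epsilon_n)$. Then \eqref{eq:return} gives $\epsilon_n=o(\epsilon_n)$, which is absurd. So (iii) follows from \eqref{eq:claim}.

\paragraph{The leading block.}
Apply Lemma~\ref{lem:blocks}(a) to each $G_{i,n}-G_i$, and collect the sequences $S_n$ of all nonzero blocks. Apply the dichotomy to their pairwise differences and to each $S_n-\log\epsilon_n$. If every $S_n-\log\epsilon_n$ tends to $-\infty$ off the resulting closed null set, then \eqref{eq:claim} holds.

Suppose not. Take a point outside that null set where this fails, and choose a sequence $S_n$ that is largest there up to bounded differences. Put $\rho_n=e^{S_n}$. On a small ball $\mathcal O$ around the point, $\epsilon_n/\rho_n$ is bounded. For every other sequence $S'_n$, the difference $S'_n-S_n$ either converges as a polynomial or tends to $-\infty$ uniformly on $\mathcal O$. The second case occurs for all other blocks with the same index $i$ as the chosen one. Hence
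\[
(G_{i,n}-G_i)/\rho_n\to\dot G_i\in\mathcal E\quad\text{uniformly on }\mathcal O,\qquad\text{and not all $\dot G_i$ are zero.}
\]
Define $v\in\mathcal E^m$ and $a\in\mathcal E$ by
\begin{equation}\label{eq:av}
\xi_i\cdot v=\dot G_i/G_i-\dot G_0/G_0,\qquad a=\dot G_0/G_0-v\cdot\nabla\log G_0 .
\end{equation}
Then $\dot G_i=aG_i+v\cdot\nabla G_i$ for all $i$, so $(a,v)\ne0$. Euler's identity and the chain rule give $D\Psi_q(G)\dot G=aq+v\cdot\nabla q$. Since $\mathbf G_n\to G$ in measure, \eqref{eq:constraint} yields
\begin{equation}\label{eq:linear}
(q_n-q)/\rho_n\to\dot q:=aq+v\cdot\nabla q\quad\text{in measure on }\mathcal O,\qquad\text{for every }q\in V .
\end{equation}

If the chosen block is tame, then $\rho_n$ is a constant. It tends to zero, because $\tilde G_{i,n}\to G_i$. In this case let $W_{j,k,n}$ be the quadratic part of $(\theta^u_{j,n}-\theta^z_k)/\rho_n$. By \eqref{eq:structure} it does not depend on $u=(h,z)$. Arrange that each $W_{j,k,n}$ converges or tends to infinity, and let $\mathcal W$ be the finite set of limits.

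\subsubsection*{Step IV: counting regimes}

We show that \eqref{eq:linear} is impossible. Write $(a,v)=\sum_{\beta\in\mathcal B}(a_\beta,v_\beta)e^\beta$, with nonzero polynomial pairs $(a_\beta,v_\beta)$. The set $\mathcal B$ is finite and nonempty. By \eqref{eq:predictive},
\begin{equation}\label{eq:expansion}
\dot p_u=\sum_k\sum_{\beta\in\mathcal B}c_k(u)\,P^z_{k,\beta}\,e^{\beta+\theta^z_k},\qquad P^z_{k,\beta}=a_\beta+v_\beta\cdot\big(\eta_k(z)-\Sigma_k^{-1}y\big).
\end{equation}
The objects $a$, $v$ and $\mathcal W$ are now fixed. Choose one $u=(h,z)\in\mathcal U$ with three properties.
\begin{enumerate}[leftmargin=3em,itemsep=1pt,label=(G\arabic*)]
\item If $k$ and $l$ are not parallel, then $\beta+\theta_k^z\ne\beta'+\theta_l^z$ for all $\beta,\beta'\in\mathcal B\cup\{0\}$.
\item If $k$ is nondegenerate, then $P^z_{k,\beta}\ne0$ for all $\beta\in\mathcal B$.
\item Suppose the chosen block is tame, $\mathcal B=\{0\}$ and $\deg v\ge2$. If $k$ is nondegenerate, then the part of $P^z_{k,0}$ of degree at least two does not belong to $\mathcal W$.
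\end{enumerate}
Almost every $z$ qualifies. Property (G1) excludes finitely many values of a nonconstant analytic map $\eta_k-\eta_l$. Properties (G2) and (G3) require $\eta_k(z)$ to avoid finitely many proper affine subspaces.

Fix an order on $\mathcal Q$. For each of the $K_0$ classes $\mathcal C$ of nondegenerate regimes, put
\[
\theta_{\mathcal C}=\max\mathcal B+\max_{k\in\mathcal C}\theta_k^z .
\]
By maximality and (G1), this exponent occurs exactly once in \eqref{eq:expansion}. Its coefficient is nonzero by (G2). So the $\theta_{\mathcal C}$ are $K_0$ distinct elements of $\supp\dot p_u$.

Apply Lemma~\ref{lem:blocks}(b) to $p_{u,n}\to p_u$. Along a subsequence, each of the $K$ exponents $\theta_k^z$ is the limit of an exponent in \eqref{eq:structure}. Select one such term for each $k$, and call the other terms \emph{spare}. There are $K'-K<K_0$ spare terms. In each case below we apply Lemma~\ref{lem:blocks}(b) to \eqref{eq:linear} with $q=p_u$.

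\paragraph{Case 1: the chosen block is not tame.}
After division by $\rho_n$, the terms of $p_u$ and the selected terms have divergent exponents. Every element of $\supp\dot p_u$ must therefore come from a spare term. This gives $K_0\le K'-K$, a contradiction.

\paragraph{Case 2: the chosen block is tame and $\mathcal B\ne\{0\}$.}
Choose the order so that $\max\mathcal B>0$. Then $\theta_{\mathcal C}$ differs from every $\theta_l^z$: it is larger if $l\in\mathcal C$, and (G1) applies otherwise. Each $\theta_{\mathcal C}$ is thus the limit of a spare exponent. Again $K_0\le K'-K$, a contradiction.

\paragraph{Case 3: the chosen block is tame and $\mathcal B=\{0\}$.}
Now $a$ and $v$ are polynomials. There are fewer spare terms than nondegenerate regimes. So for some nondegenerate $k$, only the selected exponent $\theta^u_{j,n}$ converges to $\theta_k^z$. The lemma gives
\[
\frac{c_{j,n}(u)\,e^{\theta^u_{j,n}}}{c_k(u)\,e^{\theta_k^z}}=1+\rho_n\big(P^z_{k,0}+o(1)\big)
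\]
locally uniformly. Since $\rho_n\to0$, taking logarithms gives
\[
\frac{\log(c_{j,n}(u)/c_k(u))+\theta^u_{j,n}-\theta_k^z}{\rho_n}\longrightarrow P^z_{k,0}.
\]
Thus $\deg P^z_{k,0}\le2$, and the quadratic part of $P^z_{k,0}$ belongs to $\mathcal W$. By (G3), $\deg v\le1$. It follows that $\deg a\le2$. By \eqref{eq:av}, $\dot G_0/G_0$ is a polynomial of degree at most two, and each $\dot G_i/G_i-\dot G_0/G_0$ is a polynomial of degree at most one.

Because the chosen block is tame, only tame blocks contribute to the $\dot G_i$. By Lemma~\ref{lem:blocks}(a), $(\tilde G_{i,n}-G_i)/\rho_n\to\dot G_i$ locally uniformly on $\CC^{m'}$. Hence $\ell_{i,n}/\rho_n\to\dot G_i/G_i$ near zero, together with all derivatives. The vanishing conditions \eqref{eq:gauge} pass to the limit and force all these polynomials to be zero. So every $\dot G_i$ is zero, a contradiction.

\medskip
All three cases are impossible. This proves \eqref{eq:claim}, and with it (iii). \qed

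\subsection{Proof of Proposition~\ref{prop:sufficient}}\label{app:sufficient}

Let $k_0$ be nondegenerate. Given $z$ and sets $H_i$ of histories with positive probability, define the stochastic matrix $W_{ik}=\EE[w_k(h,z)\mid h\in H_i]$. Suppose $W$ is invertible as an operator on row vectors in $\ell^1$. Solve $bW=e_{k_0}$ and put $\lambda_z=\sum_ib_i\mathbf 1_{H_i}/\Pr(H_i)$. This function has the property required in \eqref{h:exposed}. A stochastic matrix with all diagonal entries at least $\frac12+c$ is within $1-2c$ of the identity in operator norm, so it is invertible. This proves (c).

For (a), take $t=T^*$ and write $F_k(h,z)=\Pr(s_t=k\mid h,z)$, so that $w=FQ(z)$. Assumption (A5) gives histories $h_i$ with a common endpoint $z^*$ and $F_i(h_i,z^*)>\frac12$. By continuity, $F_i>\frac12$ on $H_i\times\mathcal Z$, for neighbourhoods $H_i$ of $h_i$ and $\mathcal Z$ of $z^*$. By (A4) we may also assume $Q_{kk}>\frac12$ on $\mathcal Z$. Then $W$ is a product of two invertible matrices of the kind just described.

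For (b), take $t=2$. Up to positive factors depending only on the row or only on the column, the matrix $[F_k(h_i,z)]_{i,k\le K}$ equals $[b_k(h_i)e^{\eta_k(h_i)\cdot z}]$. Here $b_k>0$ almost surely, by \eqref{h:positive}. The determinant is a combination, with nonzero coefficients, of the exponentials $\exp(z\cdot\sum_i\eta_{\varsigma(i)}(h_i))$ over permutations $\varsigma$.

Since no two regimes are parallel, the difference of any two of the vectors $\sum_i\eta_{\varsigma(i)}(h_i)$ is a nonconstant analytic function of $(h_1,\dots,h_K)$. So these vectors are almost surely distinct, and the determinant is nonzero for almost every $(h_1,\dots,h_K,z)$. For almost every $z$ with $\det Q(z)\ne0$, no nonzero vector is therefore orthogonal to $w(h,z)$ for almost all $h$. The linear map $\lambda\mapsto\EE_h[\lambda(h)w(h,z)]$ is then onto $\R^K$. \qed

\subsection{Proof of Corollary~\ref{cor:mle}}\label{app:mle}

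We use the single-scale form of the standard bracketing argument \citep[see][]{wong1995}. Let $p$ be the true observed density. For one of the $B$ functions $\bar p$, put $d=\|\sqrt{\bar p}-\sqrt p\|_{L^2}$. Then $\int\sqrt{\bar pp}\le1+(\tau-d^2)/2$. Markov's inequality, applied to the square root of the likelihood ratio, gives
\[
\Pr\Big(\prod_{i\le N}\bar p(X_i)\ge\prod_{i\le N}p(X_i)\Big)\le e^{N(\tau-d^2)/2},
\]
where $X_1,\dots,X_N$ are the observed sequences. This is at most $\alpha/B$ when $d\ge r_N$. By a union bound, with probability at least $1-\alpha$ the function $\bar p$ above the fitted density $\hat p$ has $d\le r_N$. On that event, the Cauchy--Schwarz inequality gives
\[
\|\hat p-p\|_{L^1}\le\tau+(1+\sqrt2)\,r_N\le4r_N .
\]
The total variation distance is thus at most $2r_N$, and Theorem~\ref{thm:main} applies. \qed

\end{document}
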